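# A deterministic 2.08-approximation algorithm for constrained hierarchical clustering with any fixed number of levels

Claude

*Autonomous unpublished manuscript*

We study the problem of fitting $M$ nested clusterings to pairwise data when some pairs are required to be together, or apart, on given levels. It includes $\ell_1$ fitting of an ultrametric subject to upper and lower bounds on the distances. Van Zuylen and Williamson [17] gave a deterministic algorithm with guarantee 3 for one level and $M+2$ for $M$ levels.

We show that the guarantee need not grow with $M$. Our algorithm is deterministic, has ratio 2.08, and runs in $f(M)$ times a polynomial in the input size. Under the Unique Games Conjecture, no ratio below 2 is possible for any $M$, and no constant ratio is possible in time polynomial in $M$. For that running time we improve $M+2$ to $O(\log M\log\log M)$.

*Key words:* hierarchical clustering; correlation clustering; ultrametric; hard constraints; approximation algorithm

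## 1. Introduction.

A taxonomy sorts objects into species, species into genera, and so on. Suppose we have a noisy estimate of the rank at which each two objects first meet. Suppose also that a few facts are certain, for instance that two objects belong to the same family. We want the taxonomy that respects the facts and stays closest to the estimates.

Formally, a *hierarchy* on a set $V$ of $n$ vertices is a sequence $H=(H^1,\dots,H^M)$ of partitions of $V$ in which $H^t$ refines $H^{t+1}$. For each pair $uv$ and level $t$, we pay $w^{+,t}_{uv}\ge0$ if $H^t$ separates the pair and $w^{-,t}_{uv}\ge 0$ if it does not. The weights satisfy the *probability constraints* $w^{+,t}_{uv}+w^{-,t}_{uv}=1$. We are also given sets of pairs $P^{+,t}$ and $P^{-,t}$. A hierarchy is *feasible* if each $H^t$ keeps the pairs of $P^{+,t}$ together and separates the pairs of $P^{-,t}$. *Constrained $M$-level hierarchical clustering* asks for a feasible hierarchy of minimum cost. We assume that one exists and call its cost $OPT$.

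For $M=1$ this is constrained clustering with probability constraints. In the *matrix version* studied in [17], we are given integers $0\le L_{uv}\le D_{uv}\le U_{uv}\le M$. The number $\lambda_{uv}$ of levels that separate $uv$ must lie in $[L_{uv},U_{uv}]$, and the objective is $\sum|D_{uv}-\lambda_{uv}|$. This is the special case $w^{+,t}_{uv}=\mathbf 1\{D_{uv}<t\}$, $P^{+,t}=\{uv:U_{uv}<t\}$, $P^{-,t}=\{uv:L_{uv}\ge t\}$.

For weights $b$ and a vector $x$, write
$$\mathrm{cost}_b(x)=\sum_t\sum_{uv}\big(b^{+,t}_{uv}x^t_{uv}+b^{-,t}_{uv}(1-x^t_{uv})\big).$$
We identify a hierarchy with the 0/1 vector that has $x^t_{uv}=1$ when $H^t$ separates $uv$. We write $\|b\|$ for the sum of all entries of $b$, and $(y)_+$ for $\max\{y,0\}$.

The *level-$t$ groups* are the components of $(V,P^{+,1}\cup\dots\cup P^{+,t})$. They form the *group hierarchy*, which refines every feasible hierarchy and is therefore feasible itself. Groups and clusters of the highest level are called *top groups* and *top clusters*.

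### 1.1 Related work.

Ailon and Charikar [2] gave a randomized $(M+2)$-approximation algorithm for the unconstrained matrix version, and an LP rounding with guarantee $O(\log n\log\log n)$. Van Zuylen and Williamson obtained $M+2$ deterministically and with constraints [17, Theorem 6.2 and Lemma 6.1]. They also obtained 3 for one level with probability constraints [17, Theorem 4.2]. Without constraints, Cohen-Addad et al. [9] found the first ratio independent of $M$, and An, Kao, Lee and Lee [3] lowered it to 25.7846.

With constraints, recent progress concerns a single level. Azizeddin, Kipouridis and Varma [4] went below $16/7$, and Cao and Xu [7] gave a randomized $(2+\varepsilon)$-approximation algorithm. Under the Unique Games Conjecture (UGC), no constant below 2 is possible [1, 4, 7]. This bound holds for every $M$: repeat the instance on all levels and take the cheapest level of the output. The hierarchical problem is mentioned as unresolved in [4]. For fixed $M\ge2$ we know of no published guarantee better than $M+2$ with constraints, or better than $\min\{M+2,\,25.7846\}$ without them.

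### 1.2 Our results.

Our main result, Theorem 4.1, is a deterministic 2.08-approximation algorithm for every fixed $M$. It improves on both bounds above for all $M\ge2$. Under the UGC, it places the best possible ratio in $[2,2.08]$. We do not close this interval, and for $M=1$ the randomized guarantee of [7] is better than ours. The factor $f(M)$ in the running time is very large.

In Section 2 we extend the budget argument of [17] to pivots that are whole sub-hierarchies. They are drawn from a fractional solution, as in the rounding of Kleinberg and Tardos [15] and that of the cluster LP [6, 10].

In Section 3 we construct the pivots. The clusters of an optimal solution cannot be recovered, because they may encode maximum independent sets. We therefore round at one half, as for vertex cover [13]. This rounding and that of Section 2 each lose a factor of about 2, and the main point of the paper is that the two losses can be made to overlap instead of multiplying. The construction uses the weak regularity method of Frieze and Kannan [12] and has an additive error.

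In Section 4 we charge that error to $OPT$. We first pay for part of the weight outright, in the manner of the local ratio technique [5]; a different prepayment based on LP optimality appears in [3]. We then remove nearly integral clusters, as in the preclustering of [10].

In Section 5 we let $M$ grow. We prove that the problem becomes as hard as multicut, which is known for correlation clustering with general weights [11]. We also give an $O(\log M\log\log M)$-approximation algorithm by localizing the region growing of [2, 16]. A bound logarithmic in the ratio of the weights was known for one level [14].

## 2. A pivoting algorithm on blocks.

In this section and the next, the vertex set is $S$ and there are $m$ levels. The weights $b$ are nonnegative but need not satisfy the probability constraints.

A *block* is a union $B$ of top groups together with a feasible hierarchy on $B$. Suppose each pair has a budget $c^t_{uv}$ on each level, and let $S'$ be the set of vertices not yet clustered. A block *decides* the pairs in $S'$ that have an endpoint in $B$. Its *excess* is the cost of these pairs, when $B\cap S'$ is split off and given the block's hierarchy, minus their budgets. Both are summed over all levels.

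> **Block-Pivot$(S')$**
>
> If $S'=\emptyset$, return.
> Pick a block with $B\cap S'\neq\emptyset$ and excess at most 0.
> Return its hierarchy on $B\cap S'$, together with Block-Pivot$(S'\setminus B)$.

Each pair is decided once. So if a pivot can always be found, Block-Pivot$(S)$ returns a feasible hierarchy that costs at most the total budget.

Our blocks come from *candidates*. A candidate consists of a rooted tree and numbers $q_v(K)\in[0,1]$, one for each vertex $v$ and node $K$. The root has level $m$, and the children of a level-$t$ node have level $t-1\ge1$. For each node $K$ of level $t$ we require:

(a) $\sum_{K'\text{ child of }K}q_v(K')\le q_v(K)$ for all $v$;

(b) $q_v(K)$ is constant on each level-$t$ group;

(c) $q_u(K)q_v(K)=0$ for all $uv\in P^{-,t}$.

A candidate with root $C$ generates a random block from the top down, using independent choices. Each top group enters $B$, and is placed at $C$, with probability $q_v(C)$. If a group is placed at $K$, then each of its subgroups on the next level moves to the child $K'$ with probability $q_v(K')/q_v(K)$, and is left unplaced with the remaining probability. Subgroups of unplaced groups are unplaced. The groups at one node form a cluster, and each unplaced group in $B$ is a cluster by itself. The result is nested and feasible, and $v$ reaches $K$ with probability $q_v(K)$.

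Given a list of candidates $\pi$ with multipliers $z_\pi\ge0$, define
$$r_v=\sum_\pi z_\pi\Pr\nolimits_\pi[v\in B],\qquad R_{uv}=\sum_\pi z_\pi\Pr\nolimits_\pi[u\in B\text{ or }v\in B],$$
$$a^t_{uv}=\sum_\pi z_\pi\Pr\nolimits_\pi[u,v\text{ lie in one level-}t\text{ cluster of the block}].$$
Some top groups will be *marked*. The following problem in $z$ can be written as a linear program:
$$(LP_B)\qquad\min\ \sum_t\sum_{uv}\Big(b^{+,t}_{uv}\,\frac{\max\{1,R_{uv}\}-a^t_{uv}}2+b^{-,t}_{uv}\,a^t_{uv}\Big)\quad\text{s.t. } z\ge0,\ \ r_v\ge1\text{ on marked groups}.$$
Throughout the paper, $\alpha=83/40=2.075$.

**THEOREM 2.1** *Suppose $b$ vanishes on all pairs inside an unmarked top group. Given a feasible solution $z$ of $(LP_B)$, Block-Pivot can be run deterministically, in time polynomial in the size of its input, so that its output costs at most $\alpha$ times the value of $z$.*

PROOF. Let $c^t_{uv}$ be $\alpha$ times the term of $(uv,t)$ in the objective. Put $\kappa_v=\frac12(1/\alpha-r_v)_+$. This is constant on top groups and zero on marked ones. For each top group $G$, add the one-node candidate whose block is always $G$, with multiplier $\kappa_v$ for $v\in G$.

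Fix a pair and a level with nonzero weight, and drop the indices. The new candidates leave $a$ unchanged and raise $R$ to $\hat R=R+\kappa_u+\kappa_v$. With $Q=\max\{1,R\}$, we claim that
$$\frac a{\hat R}\le\alpha a\qquad\text{and}\qquad1-\frac a{\hat R}\le\frac\alpha2(Q-a).\tag{1}$$
The first inequality holds because $\hat R\ge(r_u/2+\kappa_u)+(r_v/2+\kappa_v)\ge1/\alpha$.

For the second, let $\kappa=\frac12(1/\alpha-a)_+$. Since $a\le\min\{r_u,r_v\}$, we have $\kappa_u,\kappa_v\le\kappa$. If both $\kappa_u$ and $\kappa_v$ are positive, then $\hat R\le(r_u+\kappa_u)+(r_v+\kappa_v)\le2/\alpha<1$. So $\hat R\le Q+\kappa$ in every case, and
$$1-\frac a{\hat R}\le\frac{Q-a}Q+\frac{a\kappa}{Q(Q+\kappa)}\le(Q-a)+\frac{a\kappa}{1+\kappa}.$$
If $\kappa=0$ we are done. Otherwise it suffices to show $a\kappa/(1+\kappa)\le\frac3{80}(1-a)$. Substituting $2\kappa=\frac{40}{83}-a$ turns this into
$$83a^2-49a+\tfrac{618}{83}\ge0,$$
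which holds because the discriminant is $2401-2472<0$. This proves (1).

By (1), $b^+(\hat R-a)+b^-a-c\hat R\le0$. Sum this over all levels and all pairs in $S'$. The left side becomes the sum of the expected excesses of the candidates, weighted by their multipliers. A block that misses $S'$ has excess 0, and $r_v+\kappa_v>0$ for every $v$. Hence some candidate meets $S'$ with positive probability and has expected excess at most 0.

Order the top groups in $S'$. For some $G$, the expected excess is at most 0 conditioned on $G$ being the first of them to enter $B$. Fix this event. Then fix the remaining choices from the top down without increasing the conditional expectation. These expectations can be computed pair by pair, because the positions of two vertices form a Markov chain down the levels of the tree. $\square$

## 3. Finding the blocks.

We now build a list of candidates for which $(LP_B)$ has small value. Constants in $O(\cdot)$ are absolute. We call a quantity *bounded* if it is at most a computable function of $m$ and $\delta$.

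**THEOREM 3.1** *Let $b$ have entries in $[0,1]$, let $\theta>0$, and let $1/\delta\ge2$ be an integer. Let $d$ be a pseudometric on $S$ that vanishes inside top groups, and suppose $b^{+,t}_{uv}=0$ whenever $d_{uv}>\theta$. A deterministic algorithm, running in polynomial time up to a bounded factor, finds a feasible $H$ such that every feasible $H^*$ satisfies*
$$\mathrm{cost}_b(H)\le\alpha\,\mathrm{cost}_b(H^*)+O(m\delta N).$$
*Here $N$ counts the ordered pairs $(u,v)\in S^2$, including those with $u=v$, that have $d_{uv}\le2\theta$ or lie in one top cluster of $H^*$.*

The proof occupies this section. We fix $H^*$, which is used only in the analysis.

### 3.1 Cells.

Call a pair *close* if $d_{uv}\le\theta$. Let $\Gamma(X)$ be the set of vertices within distance $\theta$ of some vertex of $X$, and let $\Gamma_2(k)=\{v:d_{kv}\le2\theta\}$. Start with $S_0=S$. While some $k\in S$ has $|\Gamma(k)\cap S_0|\ge\delta|\Gamma_2(k)|$, declare $\Gamma(k)\cap S_0$ a *cell* and remove it from $S_0$. The cells and the final $S_0$ are unions of top groups.

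Cells $X$ and $Y$ are *adjacent*, written $X\sim Y$, if $|Y\cap\Gamma(X)|\ge\delta^5|X|$ and $|X\cap\Gamma(Y)|\ge\delta^5|Y|$. In particular $X\sim X$.

**LEMMA 3.1**

*(i) A cell $X$ is adjacent to at most $\delta^{-6}$ cells, each of size at most $\delta^{-5}|X|$.*

*(ii) $\sum_X|X|^2\le N$, and $\sum_X\sum_{Y\sim X}|X||Y|\le\delta^{-6}N$.*

*(iii) At most $2\delta N$ close pairs meet $S_0$ or join non-adjacent cells.*

PROOF. A cell $X$ created from $k$ has $\Gamma(X)\subseteq\Gamma_2(k)$, so $|\Gamma(X)|\le|X|/\delta$. With the definition of adjacency this gives (i). Cells have diameter at most $2\theta$, which gives the first bound in (ii). The second follows from (i) and $2|X||Y|\le|X|^2+|Y|^2$.

At most $\sum_k|\Gamma(k)\cap S_0|\le\delta N$ close pairs meet $S_0$. Now take non-adjacent cells, named so that $|Y\cap\Gamma(X)|<\delta^5|X|$. They are joined by at most $|Y\cap\Gamma(X)|\cdot|X\cap\Gamma(Y)|$ close pairs. If $|X|\le\delta^{-3}|Y|$, the first factor is at most $\delta^2|Y|$. Otherwise the second is at most $|Y|/\delta<\delta^2|X|$. So the product is at most
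$$\delta^2\big(|Y||X\cap\Gamma(Y)|+|X||Y\cap\Gamma(X)|\big).$$
Summing over pairs of cells gives at most $\delta^2\sum_X|X||\Gamma(X)|\le\delta N$. $\square$

We separate $S_0$ from the other vertices and give it the group hierarchy. The pairs that meet $S_0$ then incur positive cost $O(m\delta N)$, and they incur negative cost only where $H^*$ does too. From now on $S$ denotes the union of the cells, and $N$ keeps its value.

### 3.2 Classes.

We use the weak regularity lemma of [12]. For completeness we include the standard deterministic proof.

**LEMMA 3.2** *Given $A\in[0,1]^{X\times Y}$ and $\eta>0$, we can compute partitions of $X$ and $Y$ into at most $2^{\eta^{-8}}$ sets each, and a matrix $\bar A\in[0,1]^{X\times Y}$ that is constant on products of these sets, such that*
$$|s^\top(A-\bar A)s'|\le\eta|X||Y|\qquad\text{for all }s\in[-1,1]^X,\ s'\in[-1,1]^Y.$$
*The time is polynomial in the size of $A$ and in $1/\eta$.*

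PROOF. Start with trivial partitions. Let $\bar A$ average $A$ over products of sets, and let $E=A-\bar A$. By two applications of the Cauchy–Schwarz inequality, $(s^\top Es'/(|X||Y|))^4$ is at most the average of $E_{uv}E_{u'v}E_{u'v'}E_{uv'}$. If this average is at most $\eta^4$, stop.

Otherwise some column $s$ and some row $s'$ of $E$ have $|s^\top Es'|>\eta^4|X||Y|$. Round them in turn to sign vectors without decreasing the left side, and refine the partitions by the signs. The new $\bar A$ has the same inner product with $ss'^\top$ as $A$ has. By Cauchy–Schwarz and Pythagoras, the mean square of $\bar A$ grows by more than $\eta^8$. So there are at most $\eta^{-8}$ rounds. $\square$

Apply the lemma with $\eta=\delta^7$ to $b^{+,t}$ on $X\times Y$, for every level and every unordered pair $X\sim Y$. Weight matrices have zero diagonal, and for $X=Y$ we symmetrize $\bar A$. The common refinement divides each cell into at most $k_0$ *parts*, where $k_0$ is bounded. Let $\bar b^t_{uv}$ denote the entries of the matrices $\bar A$, with $\bar b^t_{uv}=0$ between non-adjacent cells.

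A top group may meet several parts, so we sort the top groups by their composition. A group of any level in a cell $X$ is *heavy* if it has at least $\delta|X|$ vertices, and *light* otherwise. Let $k_1=k_0\delta^{-7}$. For a top group $G$ and a part $F$ of its cell, put
$$j_F(G)=\Big\lfloor\frac{k_1|G\cap F|}{|G|}\Big\rfloor,\qquad\omega_v=\frac{j_F(G)\,|G|}{k_1|G\cap F|}\in[0,1]\quad\text{for }v\in G\cap F.$$
Write $\omega(W)=\sum_{v\in W}\omega_v$. Then $\omega(G\cap F)=j_F(G)|G|/k_1$, and so $\omega(G)\ge(1-\delta^7)|G|$.

A *type* is either a single heavy top group, or the union of all light top groups in one cell that share the vector $(j_F)_F$. A *class* is an intersection $I$ of a type and a part with $\omega(I)>0$. Every type contains a class, and a cell contains a bounded number of classes. Let $\mathbb E_I$ denote the $\omega$-weighted average over $I$. Within a type, $\omega(G\cap F)$ is proportional to $|G|$. Therefore:

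$$\text{if $h$ is constant on top groups, then $\mathbb E_Ih$ is the same for all classes $I$ of a type.}\tag{2}$$

A pair is *tied* on level $t$ if it lies in one level-$t$ group, or in one light group of any level. Define new weights $\tilde b$ that vanish on tied pairs and otherwise equal
$$\tilde b^{+,t}_{uv}=\omega_u\omega_v\bar b^t_{uv},\qquad\tilde b^{-,t}_{uv}=b^{-,t}_{uv}.$$
Let $b_0$ be the sum of $b^{-,t}_{uv}$ over all levels $t$ and all pairs inside a level-$t$ group.

**LEMMA 3.3** *Every feasible $H$ satisfies $|\mathrm{cost}_b(H)-b_0-\mathrm{cost}_{\tilde b}(H)|=O(m\delta N)$.*

PROOF. Fix a level $t$. Deleting the positive weights between non-adjacent cells changes the cost by at most $2\delta N$.

Give the clusters of $H^t$ independent random signs, and let $s_v$ be the sign of the cluster of $v$. The indicator that $uv$ is separated equals $1-\mathbb E[s_us_v]$. So passing to $\bar b$ changes the cost by at most $2\delta^7\sum_X\sum_{Y\sim X}|X||Y|\le2\delta N$. Since $\omega(X)\ge(1-\delta^7)|X|$, the same bound applies to inserting the factors $\omega_u\omega_v$.

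At most $\delta\sum_X|X|^2\le\delta N$ pairs lie in a common light group. Finally, the pairs inside level-$t$ groups are together in $H^t$, and over all levels they cost exactly $b_0$. $\square$

### 3.3 The list of candidates.

A *region* is the union of at most $\delta^{-19}$ cells that are connected under adjacency. By Lemma 3.1(i), each cell lies in a bounded number of regions. For the same reason there is a bounded integer $\beta$ with $|Z|\le\beta|X|$ for every cell $X$ in a region $Z$.

Let $\zeta=\delta^7/2$. Let $\nu$ be a bounded integer that is at least $m/\zeta$ times the number of classes in any region, and let $\eta=\delta/(\nu\beta)^2$. For each region $Z$, apply Lemma 3.2 with this $\eta$ to each $\tilde b^{-,t}$ on $Z\times Z$. Call the sets of the common refinement the *pieces* of $Z$.

A *pattern* consists of a region $Z$, a tree as in Section 2 with at most $\nu$ nodes, and the following data for each node $K$:

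- an interval $[(j-1)\zeta,j\zeta]\subseteq[0,1]$, with $j$ an integer, for each class in $Z$;
- an interval $[(j-1)\eta,j\eta]\subseteq[0,1]$, with $j$ an integer, for each piece of $Z$;
- a bit for each heavy group in $Z$ that has the level of $K$.

Each region has a bounded number of patterns. For each pattern we use linear programming to look for numbers $p_v(K)\in[0,1]$, zero outside $Z$, such that for every node $K$ of level $t$:

- $p$ satisfies (a) and (b), and $p_u(K)+p_v(K)\le1$ for all $uv\in P^{-,t}$;
- $\mathbb E_Ip(K)$ lies in the interval of $I$, for every class $I$ in $Z$;
- the unweighted average of $p(K)$ over each piece lies in the interval of that piece;
- $p(K)$ equals the prescribed bit on each heavy level-$t$ group.

If the system is feasible, we take any solution and round it. Let $C$ be the root. For $v$ in a type $T$, and any class $I$ of $T$, set
$$q_v(K)=\rho_T\,(2p_v(K)-1)_+,\qquad\rho_T=\frac{(2\mathbb E_Ip(C)-1)_+}{\mathbb E_I(2p(C)-1)_+},$$
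with $\rho_T=0$ if the denominator vanishes. By (2), $\rho_T$ does not depend on $I$, and by convexity $\rho_T\le1$. The factor $\rho_T$ lets a candidate take vertices of a type only if it holds a majority of that type.

At most one child of a node has $p_v>\frac12$, and at most one endpoint of a pair in $P^{-,t}$ has $p(K)>\frac12$ at a level-$t$ node. Hence $q$ satisfies (a)–(c) and is a candidate. Our list consists of these candidates, and we mark the heavy top groups.

**LEMMA 3.4** *Each listed candidate has the following properties.*

*(i) $q\le p$, and $\mathbb E_Iq(C)=(2\mathbb E_Ip(C)-1)_+$ for every class $I$.*

*(ii) $\mathbb E_Iq(K)\ge2\mathbb E_Ip(K)-1$ for every class $I$ and node $K$.*

*(iii) A pair $uv$ that is not tied on level $t$ shares a level-$t$ cluster of the block with probability $\sum_Kq_u(K)q_v(K)$, summed over the level-$t$ nodes.*

PROOF. Part (i) is immediate. For (ii), let $A(K)=\mathbb E_I(2p(K)-1)_+$ and $A'(K)=\mathbb E_I(1-2p(K))_+$. The right side of (ii) is $A(K)-A'(K)$. Since $p(K)\le p(C)$, we have $A(K)\le A(C)$ and $A'(K)\ge A'(C)$. If $A(C)=0$, the right side is at most 0. Otherwise
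$$\mathbb E_Iq(K)=\rho_TA(K)\ge\Big(1-\frac{A'(C)}{A(C)}\Big)A(K)\ge A(K)-A'(C)\ge A(K)-A'(K).$$

For (iii), every group that contains both $u$ and $v$ is heavy. If there is such a group, it lies in a heavy top group $T$, and the bit of $T$ forces $\rho_T\in\{0,1\}$. The bits then make the choices of all common groups deterministic. So $u$ and $v$ are placed independently. They lie in different level-$t$ groups, so they share a cluster exactly when they reach the same node. $\square$

### 3.4 The value of the linear program.

We first fit the clusters of $H^*$ into regions.

**LEMMA 3.5** *There is a feasible $H'$ in which every top cluster is contained in a region, and $\mathrm{cost}_{\tilde b}(H')\le\mathrm{cost}_{\tilde b}(H^*)+2m\delta N$.*

PROOF. Let $C$ be a top cluster of $H^*$. On all levels, split off $C\cap X$ for each cell $X$ with $|C\cap X|<\delta^7|X|$ or $|X|<\delta^{12}|C|$. Each remaining cell has $|C\cap X|\ge\delta^{19}|C|$, so at most $\delta^{-19}$ cells remain. Split the rest of $C$ according to the components of adjacency among these cells. No group is split and the negative cost does not increase.

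It remains to count the newly separated pairs between adjacent cells. Cells of the first kind account for at most
$$\sum_C\sum_X\sum_{Y\sim X}\delta^7|X||C\cap Y|\le\delta N.$$
A vertex of $C$ in a cell $X$ of the second kind has at most $\delta^{-11}|X|<\delta|C|$ partners in adjacent cells. These account for at most $\delta\sum_C|C|^2\le\delta N$ pairs. $\square$

**LEMMA 3.6** *With weights $\tilde b$ and our list, $(LP_B)$ has a feasible solution of value at most $\mathrm{cost}_{\tilde b}(H')+O(m\delta N)$.*

PROOF. For a class $I$ and a set $W$, let $\mu_I(W)=\omega(I\cap W)/\omega(I)$ and $\sigma_I(W)=2\mu_I(W)-1$. A cluster $K$ of $H'$, taken with its level, is *large* if $\mu_I(K)>\zeta$ for some $I$. Ancestors of large clusters are large.

Let $C$ be a large top cluster and $Z_C$ a region that contains it. The large clusters inside $C$ form a tree with at most $\nu$ nodes. Their indicator vectors $\chi(K)$ solve the system of some pattern on $Z_C$. In that pattern we choose for each class the lowest interval that contains $\mu_I(K)$. Let $p$ and $q$ be the vectors that the algorithm computed for it. As $\frac12$ is a multiple of $\zeta$,
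$$|\mathbb E_Ip(K)-\mu_I(K)|\le\zeta,\qquad\text{and}\qquad\mathbb E_Ip(K)>\tfrac12\ \text{ only if }\ \mu_I(K)>\tfrac12.\tag{3}$$
We obtain $z$ by adding 1 to the multiplier of this candidate, for each large $C$.

By (2), $\mu_I(C)$ is the same for all classes of a type. If it exceeds $\frac12$, we call $C$ the *home* of the type and of its classes. A type has at most one home. By (3), the candidate of any other $C$ has $\rho_T=0$ on it. Thus $r_v=q_v(C)\le1$ if the type of $v$ has home $C$, and $r_v=0$ if it has none. A heavy top group lies inside its home and has bit 1 there, so $r_v=1$ on it. Hence $z$ is feasible.

*Positive weights.* Fix a level $t$ and classes $I,J$, possibly equal. Draw $u\in I$ and $v\in J$ independently according to $\omega$. They are separated on level $t$ of $H'$ with probability $x_{IJ}=1-\sum_K\mu_I(K)\mu_J(K)$, summed over all level-$t$ clusters. If $W$ is a union of level-$t$ clusters, then $u$ and $v$ are separated whenever exactly one of them lies in $W$. This gives
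$$2x_{IJ}\ge1-\sigma_I(W)\sigma_J(W).\tag{4}$$

For all $(u,v)\in I\times J$ define
$$g(u,v)=1+r_ur_v\,\mathbf 1\{I,J\text{ have two different homes}\}-\sum_Kq_u(K)q_v(K),$$
where $K$ runs over the large level-$t$ clusters. The last sum is at most $r_u$, so $g\ge0$. With two different homes, $R_{uv}\le r_u+r_v\le1+r_ur_v$. Otherwise at most one $C$ contributes to $R_{uv}$, and $R_{uv}\le1$. By Lemma 3.4(iii), every untied pair therefore has $\max\{1,R_{uv}\}-a^t_{uv}\le g(u,v)$. We claim that
$$\mathbb E\,g(u,v)\le2x_{IJ}+4\zeta.\tag{5}$$

*Case 1: $I$ and $J$ have homes $C\ne C'$.* By Lemma 3.4(i) and (3), $\mathbb Eg\le1+\sigma_I(C)\sigma_J(C')+4\zeta$. We have $\sigma_I(C)>0$ and $\sigma_J(C')\le-\sigma_J(C)$. So (4) with $W=C$ gives (5).

*Case 2: some level-$t$ cluster $K$ has $\mu_I(K),\mu_J(K)>\frac12$.* Then $K$ is large and the homes coincide. By Lemma 3.4(ii) and (3),
$$\mathbb Eg\le1-\mathbb E_Iq(K)\,\mathbb E_Jq(K)\le1-\sigma_I(K)\sigma_J(K)+4\zeta.$$
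Now use (4) with $W=K$.

*Case 3: neither holds.* Then $g\le1$, and we need $x_{IJ}\ge\frac12$. If $\mu_I(K)\le\frac12$ for all level-$t$ clusters, this follows from the formula for $x_{IJ}$. Otherwise some $K$ has $\sigma_I(K)>0\ge\sigma_J(K)$, and (4) applies.

The weight $\bar b^t$ is constant on $I\times J$. Multiply (5) by this constant and by $\omega(I)\omega(J)/4$, and sum over ordered pairs of classes. As $g\ge0$, the left side is at least the positive part of the objective on level $t$. The right side is at most
$$\sum_{uv\text{ separated by }H'^{\,t}}\omega_u\omega_v\bar b^t_{uv}+\zeta\delta^{-6}N.$$
The tied pairs in this sum lie in light groups and contribute at most $\delta N$. So the right side exceeds the positive level-$t$ cost of $H'$ under $\tilde b$ by at most $2\delta N$.

*Negative weights.* Let $K$ be a level-$t$ node in the tree of $C$, and let $A$ be the matrix $\tilde b^{-,t}$ on $Z_C\times Z_C$. By Lemma 3.4, $K$ contributes $\frac12q(K)^\top Aq(K)\le\frac12p(K)^\top Ap(K)$ to the objective. On each piece, the averages of $p(K)$ and $\chi(K)$ differ by at most $\eta$. Passing from $A$ to $\bar A$ and back gives
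$$\tfrac12p(K)^\top Ap(K)\le\tfrac12\chi(K)^\top A\chi(K)+2\eta|Z_C|^2.$$
The first term on the right is the negative cost that $H'$ pays in $K$.

Assign each large $C$ to a cell $X$ that contains a class with $\mu_I(C)>\zeta$. A cell receives at most $\nu$ clusters, and $|Z_C|\le\beta|X|$. The total error is thus at most $2\eta\nu^2\beta^2\sum_X|X|^2\le2\delta N$. $\square$

PROOF OF THEOREM 3.1. Build the list and solve $(LP_B)$ with weights $\tilde b$. These weights vanish inside light top groups, so Theorem 2.1 applies. By Lemmas 3.5 and 3.6, it returns $H$ with
$$\mathrm{cost}_{\tilde b}(H)\le\alpha\,\mathrm{cost}_{\tilde b}(H^*)+O(m\delta N).$$
Apply Lemma 3.3 to $H$ and to $H^*$, and use $b_0\le\alpha b_0$. There are boundedly many patterns per cell, which gives the running time. $\square$

## 4. A fixed number of levels.

We return to the original instance and fix an optimal hierarchy $H^*$. To use Theorem 3.1 we need a suitable pseudometric, and we need to bound $N$ in terms of $OPT$. Let $1/\varepsilon\ge4$ be an integer and $\theta=\frac12-\varepsilon$.

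### 4.1 Prepaying part of the weight.

Let $\mathcal X$ be the polytope of the relaxation used in [2, 17]. Its points are sequences $x^1\ge\dots\ge x^M$ of pseudometrics with values in $[0,1]$, where $x^t=0$ on $P^{+,t}$ and $x^t=1$ on $P^{-,t}$. It contains every feasible hierarchy, and $x^t$ vanishes inside level-$t$ groups.

**LEMMA 4.1** *In polynomial time we can find $x\in\mathcal X$ and weights $0\le b\le w$ such that*

*(i) $b^{+,t}_{uv}>0$ only if $x^t_{uv}\le\theta$, and $b^{-,t}_{uv}>0$ only if $x^t_{uv}\ge1-\theta$;*

*(ii) $\mathrm{cost}_w(x)\le(2/\varepsilon)\,OPT$;*

*(iii) $\theta\|w-b\|\le\mathrm{cost}_{w-b}(H^*)+\varepsilon\,OPT$.*

PROOF. The function $\Phi(x,y)=\mathrm{cost}_y(x)-\theta\|y\|+\varepsilon\,\mathrm{cost}_w(x)$ is affine in each argument. By linear programming, find a saddle point at which $x$ minimizes over $\mathcal X$ and $y$ maximizes over $0\le y\le w$. Put $b=w-y$. A coordinate of $y$ with a positive coefficient is at its upper bound, which gives (i). From $\Phi(x,0)\le\Phi(x,y)\le\Phi(H^*,y)$ we get
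$$\theta\|y\|+\varepsilon\,\mathrm{cost}_w(x)\le\mathrm{cost}_y(H^*)+\varepsilon\,OPT\le2\,OPT.$$
This gives (ii) and (iii). $\square$

### 4.2 Removing nearly integral clusters.

For a current set $S$, a level $t$ and $k\in S$, let
$$\mathrm{core}(k)=\{v\in S:x^t_{kv}\le\varepsilon/2\},\qquad\mathrm{ring}(k)=\{v\in S:\varepsilon\le x^t_{kv}\le1-\varepsilon\}.$$
We call Peel$(V,M)$.

> **Peel$(S,t)$**
>
> If $t=0$, return.
> While some $k\in S$ has $|\mathrm{ring}(k)|\le(\varepsilon^3/M)\,|\mathrm{core}(k)|$:
> &emsp;make $C=\{v\in S:x^t_{kv}<\frac12\}$ a level-$t$ cluster,
> &emsp;call Peel$(C,t-1)$ and set $S\leftarrow S\setminus C$.
> Declare $S$, with levels $1,\dots,t$, a *residual instance*.

The residual instances have disjoint vertex sets. If $s\le t$ and $b^{+,s}_{uv}>0$, then $x^t_{uv}\le x^s_{uv}\le\theta$. So each residual instance satisfies the hypotheses of Theorem 3.1 with $m=t$ and $d=x^t$. Let $N_S$ be its value of $N$ for the restriction of $H^*$.

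**LEMMA 4.2** *Any feasible hierarchies $H_S$ for the residual instances combine with the clusters of Peel into a feasible hierarchy $H$ with $\mathrm{cost}_b(H)\le\sum_S\mathrm{cost}_b(H_S)+2\varepsilon\,OPT$. Moreover, $\sum_SN_S=O(M/\varepsilon^5)\,OPT$.*

PROOF. Each $C$ is a union of level-$t$ groups and has $x^t$-diameter below 1, so $H$ is feasible.

Call $(uv,t)$ *fractional* if $\varepsilon/2\le x^t_{uv}\le1-\varepsilon/2$. By the probability constraints it then contributes at least $\varepsilon/2$ to $\mathrm{cost}_w(x)$. So there are at most $4\,OPT/\varepsilon^2$ fractional pairs, counted over all levels.

Removing $C$ incurs two kinds of cost. The first is positive weight, on levels at most $t$, between $u\in C$ and $v\in S\setminus C$. Here $x^t_{uv}\le\frac12-\varepsilon$. The second is negative weight on level $t$ between $u,v\in C$. Here $x^t_{uv}\ge\frac12+\varepsilon$. In both cases the triangle inequality puts $u$ and $v$ in $\mathrm{ring}(k)$. The cost is therefore at most
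$$\tfrac M2|\mathrm{ring}(k)|^2\le\tfrac{\varepsilon^3}2|\mathrm{ring}(k)|\,|\mathrm{core}(k)|.$$
The pairs between the core and the ring are fractional on level $t$. They have an endpoint in $C$, so they are not counted again on this level. The total is at most $2\varepsilon\,OPT$.

In a residual instance, $|\mathrm{core}(k)|<(M/\varepsilon^3)|\mathrm{ring}(k)|$ for every $k$. So the number of ordered pairs with $x^t_{uv}\le1-\varepsilon/2$ is at most $2(M/\varepsilon^3+1)$ times the number of fractional level-$t$ pairs in $S$. Any other pair counted by $N_S$ is together on level $t$ of $H^*$ and has $x^t_{uv}\ge\frac12$. It contributes at least $\frac12w^{+,t}_{uv}+w^{-,t}_{uv}\ge\frac12$ to $\mathrm{cost}_w(x)+OPT$. Summing over the residual instances gives the bound. $\square$

**THEOREM 4.1** *Constrained $M$-level hierarchical clustering has a deterministic 2.08-approximation algorithm whose running time is $f(M)$ times a fixed polynomial in the input size, for a computable function $f$.*

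PROOF. Apply Lemma 4.1, run Peel, and solve each residual instance by Theorem 3.1 with $\delta=\varepsilon^6/M^2$. By Lemma 4.2,
$$\mathrm{cost}_b(H)\le\alpha\,\mathrm{cost}_b(H^*)+O(M\delta)\sum_SN_S+2\varepsilon\,OPT\le\alpha\,\mathrm{cost}_b(H^*)+O(\varepsilon)\,OPT.$$
For small $\varepsilon$ we have $1/\theta\le\alpha$. Lemma 4.1(iii) then gives
$$\mathrm{cost}_w(H)\le\|w-b\|+\mathrm{cost}_b(H)\le\alpha\,\mathrm{cost}_{w-b}(H^*)+\alpha\,\mathrm{cost}_b(H^*)+O(\varepsilon)\,OPT.$$
The right side is $(2.075+O(\varepsilon))\,OPT$, so a small enough absolute constant $\varepsilon$ proves the theorem. $\square$

## 5. An unbounded number of levels.

Under the UGC, the function $f$ in Theorem 4.1 cannot be a polynomial. We use the theorem of Chawla et al. [8] that, under the UGC, minimum multicut is NP-hard to approximate within any constant factor. The usual rounding of costs and use of parallel edges allow us to assume unit costs.

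**THEOREM 5.1** *A $\gamma$-approximation algorithm for the matrix version that runs in time polynomial in $n$ and $M$ yields a $2\gamma$-approximation algorithm for minimum multicut.*

PROOF. Take a multicut instance with optimum $k^*\ge1$ and no isolated nodes. By subdividing edges, we may assume that the graph is simple and that no terminal pair is adjacent. Let $V$ be the set of half-edges, $n=|V|$ and $M=n^2+1$.

The two halves of an edge get $D=0$. Two half-edges at the same node get $D=U=M-1$. All other pairs get $D=M$, and also $L=M$ if their nodes form a terminal pair. The remaining bounds are $L=0$ and $U=M$.

The top level of a feasible hierarchy induces a partition of the nodes that separates all terminal pairs. Each edge between two of its sets costs $M$. So a hierarchy of cost $c$ gives a multicut with at most $c/M$ edges.

Conversely, take an optimal multicut and let its components define the top level. On all lower levels, pair the two halves of each uncut edge and leave the other half-edges alone. A cut edge costs at most $M$, and every other pair costs at most 1. Hence $OPT\le Mk^*+n^2\le2Mk^*$. $\square$

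The guarantee $M+2$ can still be improved exponentially.

**THEOREM 5.2** *For $M\ge3$, constrained $M$-level hierarchical clustering has a deterministic $O(\log M\log\log M)$-approximation algorithm that runs in time polynomial in $M$ and the input size.*

PROOF. Use Lemmas 4.1 and 4.2 with $\varepsilon=\theta=\frac14$. Then $\|w-b\|$ and $\mathrm{cost}_w(x)$ are $O(OPT)$, and $\sum_SN_S=O(M)\,OPT$.

Call $(uv,s)$ an *edge*, of length $x^s_{uv}$, if $x^s_{uv}\le\frac18$. The total length of the edges is at most $\mathrm{cost}_w(x)$, and the positive weight on non-edges is at most $8\,\mathrm{cost}_w(x)$. A set of $x^t$-diameter at most $\frac58$ contains no pair of $P^{-,t}$ and no pair with $b^{-,t}_{uv}>0$.

Fix a residual instance $S$ with $m$ levels and total edge length $\ell_S$. It suffices to find a hierarchy whose level-$t$ clusters are unions of level-$t$ groups, have $x^t$-diameter at most $\frac58$, and cut $O(\log M\log\log M)(\ell_S+N_S/M)$ edges in all.

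In a subproblem $(T,t)$, the set $T$ is to be clustered on levels $1,\dots,t$, and only edges inside $T$ on these levels count. Let $B(k,\rho)=\{v\in T:x^t_{kv}\le\rho\}$ and $n_k=|\{v\in S:x^m_{kv}\le\frac12\}|$. Whenever $|B(k,\frac18)|\le n_k/M^2$, we split off the level-$t$ group of $k$ and give it the group hierarchy. This cuts at most $n_u/M$ edges for each vertex $u$ removed, and at most $N_S/M$ edges in all. So before every other step we may assume $|B(k,\frac18)|>n_k/M^2$ for all $k\in T$.

Given an increasing set function $h$, let $\mathrm{vol}(B)$ be $h(B)$ plus the length of the edges with an endpoint in $B$. We use the region growing bound of Seymour [16]: if $\mathrm{vol}(B(k,\frac14))\le W\le M^6h(B(k,\frac18))$, then some $B=B(k,\rho)$ with $\frac18\le\rho\le\frac14$ cuts at most
$$\Lambda\,\mathrm{vol}(B)\ln\frac{eW}{\mathrm{vol}(B)}\quad\text{edges, where }\Lambda=8\ln\ln(eM^6).\tag{6}$$
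To verify this, define $\phi(\rho)\le\mathrm{vol}(B(k,\rho))$ by counting only $\rho-x^t_{ku}$ for a crossing edge with inner endpoint $u$. Then $\phi$ is nondecreasing, and outside finitely many points $\phi'$ is the number of cut edges. The nondecreasing function $-\ln\ln(eW/\phi)$ grows by at most $\Lambda/8$ on $[\frac18,\frac14]$. So $\phi'\le\Lambda\phi\ln(eW/\phi)$ at some such point, and (6) follows because $y\ln(eW/y)$ increases on $(0,W]$. We find the ball by trying all of them.

*First stage.* Starting from $(S,m)$, repeatedly remove a ball around any vertex $k$, using $h(B)=|B|^2/M$ and $W=Mn_k^2$. The edges that meet $B(k,\frac14)$ lie within distance $\frac38$ of $k$, so the hypothesis of (6) holds. Each removed ball $X$ cuts at most $\Lambda\ln(eM^6)\,\mathrm{vol}(X)$ edges. The balls have diameter at most $\frac12$, so their volumes add up to at most $\ell_S+N_S/M$.

*Second stage.* Treat each subproblem $(X,m)$ with $h(B)=|X||B|/M$. Since $n_k\ge|X|$ for $k\in X$, all balls considered have $h\ge|X|^2/M^3$, while all volumes are at most $M|X|^2$. If $(T,t)$ has $x^t$-diameter at most $\frac58$, make $T$ a level-$t$ cluster and pass to $(T,t-1)$.

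Otherwise take two vertices at distance more than $\frac58$. Their balls of radius $\frac14$ are disjoint and no edge meets both, so one of them has volume at most $\mathrm{vol}(T)/2$. Apply (6) at its center with $W=\mathrm{vol}(T)$, and continue with $(B,t)$ and $(T\setminus B,t)$.

Charge this cut to the edges and vertices counted in $\mathrm{vol}(B)$. As $\mathrm{vol}(B)\le W/2$, a unit of volume pays at most $3\Lambda\ln(\mathrm{vol}(T)/\mathrm{vol}(B))$. It then disappears or lies in a subproblem of volume at most $\mathrm{vol}(B)$. Its charges thus telescope to at most $3\Lambda\ln M^4$. The initial volumes add up to at most $\ell_S+N_S/M$, which completes the proof. $\square$
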